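\documentclass{article}
\usepackage{fullpage,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Crisk}{\mathcal{C}}
\newcommand{\Cadv}{\mathcal{C}_{\mathsf{adv}}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\ghat}{\widehat{g}}
\newcommand{\ahat}{\widehat{\alpha}}
\newcommand{\bhat}{\widehat{\beta}}

\begin{document}

\begin{center}
{\Large\bfseries Classification and Adversarial Risk in an Overparameterized\\[3pt]
Fourier Model: A Phase-Counting Perspective}

\vspace{.15in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Minimum-norm interpolation with Fourier features can classify almost every test point correctly while leaving every test point open to a tiny adversarial perturbation. Narang, Muthukumar and Sahai established this by following the zero-crossings of a Dirichlet kernel from lobe to lobe. We give a short, self-contained proof of their main theorem that locates no zero-crossings. Their classification bound, with its exact constants, follows from $\sin u\ge 2u/\pi$ and one integral. Their two adversarial statements are false with the printed constants; we give counterexamples and prove sharp corrected forms in a few lines each. The separation between classification and adversarial risk in the bilevel ensemble follows with no loss. We also shorten the proof of their extension to random-Fourier-sum features, and reduce the number of features it needs.
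\end{abstract}

\section{Introduction}

Adversarial examples are often attributed to high-dimensional inputs, noisy labels or a misspecified model. Narang, Muthukumar and Sahai~\cite{NMS} exhibited them in a model with none of these properties. The inputs are $n$ equally spaced points on an interval, every label is $+1$, and the learner interpolates with $B\gg n$ weighted Fourier features. Over a wide range of weights, the classification risk tends to $0$, while the adversarial risk at radius $1/n$ equals $1$.

Their main result~\cite[Theorem 1]{NMS} quantifies this for finite $n$. Its proof first writes the learned function as a constant plus a Dirichlet kernel. It then expresses both risks through the ordered roots of this function, and estimates the index of the first negative lobe that causes no error (their Lemma~2). Finally, it shows that the padded intervals between roots merge (their Lemma~3). Estimates for the envelope and the minimum of the kernel are quoted from elsewhere. We keep only the first step, which we also prove.

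\paragraph{Our contributions:}
\begin{enumerate}
\item We prove the classification bound of~\cite[Theorem 1]{NMS} exactly as stated, using elementary trigonometry. The original argument bounds the classification risk by an adversarial risk, and this route cannot give the stated constants (Section~\ref{sec:examples}).
\item We prove the two adversarial statements of that theorem after necessary corrections. The small-radius bound needs larger constants, and the threshold for the phase transition needs a small shift. The consequences for the bilevel ensemble~\cite[Corollary 1]{NMS} hold in full, and we include the boundary case $q=1$.
\item For $d=n^T$ random-Fourier-sum features, we replace the matrix perturbation argument of~\cite[Theorem 2]{NMS} by a second-moment calculation. In the notation of Section~\ref{sec:setup}, the conditions $T>6p-1$ and $T>6p+1-2q$ become $T>2\min\{p,q\}-1$ and $T>1$.
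\end{enumerate}

\paragraph{Mechanism for results: One inequality and its phases}
Let $u\in[0,\pi/2]$ be the rescaled distance from a test point to the training grid. A point off the grid is misclassified exactly when
\[
t\sin u\le-\sin mu,
\]
where $t$ measures the preference for the true feature and $m$ counts the frequencies that look constant on the grid. The right side is at most $1$, so errors stay near the grid. This controls an adversary with a small budget. An adversary with budget $1/n$ can reach every value of $u$, so it succeeds everywhere or nowhere. To measure the error set itself, we fix the phase of $mu$ modulo $2\pi$. The right side is then constant, and counting the solutions comes down to a linear inequality. The constant $1/\pi$ in the classification bound appears as the mean of the negative part of a sine wave.

\section{Related work}

\paragraph{Generalization:}
The solution of weighted Fourier interpolation by aliasing, as used in~\cite{NMS}, comes from Muthukumar, Vodrahalli, Subramanian and Sahai~\cite{MVSS}. Xie, Chou, Rauhut and Ward~\cite{XCRW} compute exact regression errors for weighted trigonometric interpolation on a grid. Muthukumar et al.~\cite{MNSBHS} showed that classification can succeed in a bilevel ensemble when regression fails, and McRae et al.~\cite{MKDM} study this for structured features. Our treatment of random features rests on the conditioning argument of Jacot et al.~\cite[Proposition 3.1]{JSSHG}, who identify the conditional law of a predictor built from Gaussian features.

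\paragraph{Adversarial examples:}
Belkin, Hsu and Mitra~\cite{BHM} connect adversarial examples to the interpolation of noisy labels. Donhauser et al.~\cite{DTAHY} show that interpolation can hurt robustness in linear models even without noise. Peng and Yang~\cite{PY} and Hou~\cite{Hou} study the adversarial risk of interpolators in regression. These works concern other models or losses, and we know of no proof of the present theorem other than that in~\cite{NMS}.

The Dirichlet-kernel representation and the explanation of the phase transition by periodicity are due to~\cite{NMS}. So is the use of an envelope to confine errors near the grid, which they apply directly to random features in their Appendix~D. Measuring a set by folding it modulo a period is a standard device. Our contribution is to see that it gives the stated classification bound at once, and that the analysis of roots and lobes can be dropped.

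\section{Setup}\label{sec:setup}

\paragraph{Data and feature map:}
Fix integers $n\ge2$ and $N\ge1$, and let $B=2nN+1$. Here $N$ is the number of aliases, written $N_A$ in~\cite{NMS}. The training inputs are $x_\ell=-1+2\ell/n$ for $1\le\ell\le n$, and the true label is $+1$ everywhere. The feature map $\phi:\R\to\R^B$ is
\[
\phi(x)=\Bigl(\tfrac1{\sqrt2},\ \sin\pi x,\ \cos\pi x,\ \dots,\ \sin(nN\pi x),\ \cos(nN\pi x)\Bigr).
\]

\begin{definition}[Minimum-norm interpolator]
Let $\Sigma=\operatorname{diag}(\lambda_1,\lambda_L,\dots,\lambda_L)$ have positive diagonal entries. Let $\ahat$ minimize $\|\Sigma^{-1/2}\alpha\|_2$ subject to $\langle\alpha,\phi(x_\ell)\rangle=1$ for all $\ell$. The learned function is $\fhat(x)=\langle\ahat,\phi(x)\rangle$.
\end{definition}

\begin{definition}[Bilevel ensemble]
Given $p>1$ and $q>0$, let $B$ be $n^p$ rounded up to the form $2nN+1$, and set
\[
\lambda_1=n^{-q}B,\qquad \lambda_L=\frac{(1-n^{-q})B}{B-1}.
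\]
\end{definition}

The rounding is implicit in~\cite{NMS}. Their setup also requires the weights to be nonincreasing, so that $\lambda_1\ge\lambda_L$. In the ensemble this corresponds to $q\le p$.

\paragraph{Test evaluation:}
The test point $x$ is uniform on $[-1,1]$. A prediction of zero does not have the sign of the label, so it counts as an error. The two risks are
\[
\Crisk(f)=\Prob_x[f(x)\le0],\qquad
\Cadv(f,\epsilon)=\Prob_x\bigl[f(\tilde x)\le0\text{ for some }\tilde x\text{ with }|\tilde x-x|\le\epsilon\bigr].
\]

\section{Classification Risk vs Adversarial Risk}\label{sec:main}

\subsection{Key ingredient for analysis}

Set
\[
m=2N+1,\qquad t=\frac{\lambda_1}{\lambda_L}-1,\qquad
u(x)=\frac{\pi n}{2}\operatorname{dist}\Bigl(x,\,-1+\tfrac2n\Z\Bigr).
\]
For a random test point, $u=u(x)$ is uniform on $[0,\pi/2]$. Write the Dirichlet kernel as
\[
D(u)=\sum_{|j|\le N}e^{2iju}=1+2\sum_{j=1}^N\cos 2ju=\frac{\sin mu}{\sin u},\qquad D(0)=m.
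\]
The following known formula~\cite{MVSS,NMS} is proved in Appendix~\ref{app:form}.

\begin{lemma}[Learned function]\label{lem:form}
We have
\[
\fhat(x)=\frac{t+D(u(x))}{t+m},\qquad \|\Sigma^{-1/2}\ahat\|_2^2=\frac{2}{\lambda_L(t+m)}.
\]
\end{lemma}

\paragraph{From $(t,m)$ to the original parameters.}
The statements in~\cite{NMS} use $h=(B-1+n)/2=nm/2$, the coefficient $a$ of the constant feature, and the coefficient $b$ of each alias. Lemma~\ref{lem:form} gives $a=\sqrt2(t+1)/(t+m)$ and $b=2/(t+m)$.\footnote{The values printed in~\cite[Lemma 1]{NMS} differ from these by a common positive factor, which affects neither the risks nor the bounds.} Hence
\begin{equation}\label{eq:dictionary}
\frac{\sqrt2\,b}{\pi(2a-\sqrt2\,b)}+\frac{n}{2h}=\frac1{\pi t}+\frac1m .
\end{equation}
The left side is the risk bound in~\cite[Theorem 1]{NMS}. Likewise, their condition for adversarial examples, $0.2172\sqrt2\,b\,(B-1+n)>n(2a-\sqrt2\,b)$, reads $t<0.2172\,m$.

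\subsection{Bounds for classification and adversarial risk}

Define
\[
\mu=-\min_u D(u),\qquad \kappa=-\min_{z>0}\frac{\sin z}{z}=0.21723\ldots
\]
The only numerical fact we need about $\kappa$ is $\kappa\ge-\sin(4.5)/4.5>0.2172$. We read $1/0$ as $\infty$.

\begin{theorem}\label{thm:main}
Suppose $\lambda_1\ge\lambda_L$, and let $\rho=\frac2\pi\arcsin\bigl(\min\{1,1/t\}\bigr)$.
\begin{enumerate}
\item[(a)] The classification risk satisfies
\[
\Crisk(\fhat)\le\min\Bigl\{\frac12,\ \frac1{\pi t}+\frac1m\Bigr\}.
\]
\item[(b)] For every $\epsilon\ge0$, we have $\Cadv(\fhat,\epsilon)\le\rho+n\epsilon$. In particular,
\[
\Cadv(\fhat,2\pi/h)\le\frac1t+\frac{4\pi}m.
\]
\item[(c)] For every $\epsilon\ge1/n$,
\[
\Cadv(\fhat,\epsilon)=\begin{cases}1&\text{if }t\le\mu,\\0&\text{if }t>\mu,\end{cases}
\qquad\text{and}\qquad \kappa m<\mu\le\kappa m+1.
\]
In particular, the risk is $1$ whenever $t<0.2172\,m$.
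\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Table~\ref{tab:compare} compares the theorem with its printed form. In the two rows that differ, the printed statement is false, as Section~\ref{sec:examples} shows.

\begin{table}[ht]
\centering
\caption{Theorem 1 of~\cite{NMS}, translated by~\eqref{eq:dictionary}, and the statements proved here.}\label{tab:compare}
\medskip
\begin{tabular}{lll}
\toprule
Statement & As printed & Proved here\\
\midrule
Bound on $\Crisk(\fhat)$ & $1/(\pi t)+1/m$ & the same\\
Bound on $\Cadv(\fhat,2\pi/h)$ & $1/(\pi t)+1/m$ & $\rho+4\pi/m$, with $\rho$ sharp\\
Condition for $\Cadv(\fhat,1/n)=1$ & $t<0.2172\,m$ & the same, and all $t\le\mu$\\
Condition for $\Cadv(\fhat,1/n)=0$ & $t\ge0.2172\,m$ & exactly $t>\mu$\\
\bottomrule
\end{tabular}
\end{table}

The corrections cost nothing in the bilevel ensemble.

\begin{corollary}\label{cor:bilevel}
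In the bilevel ensemble with $0<q\le p$,
\[
\Crisk(\fhat)\le\min\{1/2,\ 2n^{q-p}\},\qquad
\Cadv(\fhat,2\pi/h)\le\min\{1,\ 15n^{q-p}\}.
\]
For every $\epsilon\ge1/n$, and with $n_0(q)=5.5^{1/(q-1)}$,
\[
\Cadv(\fhat,\epsilon)=\begin{cases}1&\text{if }q>1\text{ and }n\ge n_0(q),\\0&\text{if }q\le1.\end{cases}
\]
\end{corollary}

Thus, for $1<q<p$, the classification risk vanishes while the adversarial risk at radius $1/n$ is eventually $1$. The corollary is proved in Appendix~\ref{app:cor}. It contains~\cite[Corollary 1]{NMS}, which uses the radius $2/n$ and $n_0(q)\approx5.55^{1/(q-1)}$.

\section{Random-Fourier-Sum (RFS) Features}\label{sec:rfs}

The second model of~\cite{NMS} gives the learner random mixtures of the Fourier features.

\begin{definition}[RFS interpolator]
Let $z_1,\dots,z_d$ be independent $\mathcal N(0,\Sigma)$ vectors. Among the functions $\sum_j\beta_j\langle z_j,\phi(x)\rangle$ that equal $1$ at every training input, let $\ghat$ be the one whose coefficient vector $\bhat$ has least Euclidean norm.
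\end{definition}

The original analysis bounds $\ghat-\fhat$ uniformly in $x$. A bound at each fixed point is enough. The classification risk is an average over points, and the adversary can aim at a minimizer of $\fhat$, which does not depend on the random features.

\begin{lemma}[Pointwise error]\label{lem:rfs}
If $d>n+1$, then $\ghat$ exists almost surely, and for every $x\in\R$,
\[
\E\bigl(\ghat(x)-\fhat(x)\bigr)^2\le\frac{n}{d-n-1}.
\]
\end{lemma}

\begin{theorem}[RFS and Fourier risks agree]\label{thm:rfs}
In the bilevel ensemble with $q>1$, let $d=\lceil n^T\rceil$. The following limits hold in mean, and hence in probability, as $n\to\infty$.
\begin{enumerate}
\item If $T>2\min\{p,q\}-1$, then $\Crisk(\ghat)$ and $\Crisk(\fhat)$ have the same limit. It is $0$ for $q<p$, $1/2$ for $q=p$, and $3/4$ for $q>p$.
\item If $T>1$, then $\Cadv(\ghat,1/n)$ and $\Cadv(\fhat,1/n)$ both tend to $1$.
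\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:rfs}. The hypotheses of~\cite[Theorem 2]{NMS} imply ours for $q\le p$, and indeed for $q\le3p$. For $q>3p$, their second condition formally allows $T\le1$. That case is not overparameterized and we do not treat it.

\section{Demonstrations of sharpness}\label{sec:examples}

This section explains the changes in Table~\ref{tab:compare}; none of the proofs depends on it. The examples occur in the bilevel ensemble: if $p$ is chosen with $n^p=B$, then $t$ takes every value in $[0,\infty)$ as $q$ ranges over $(0,p]$.

\subsection{Small perturbations}

Take any $m$ and $t=m/5$. Errors exist by Theorem~\ref{thm:main}(c), and they repeat with period $2/n$. Therefore
\[
\Cadv(\fhat,2\pi/h)\ge\min\Bigl\{1,\frac{4\pi}m\Bigr\}\ge\frac3m>\frac1{\pi t}+\frac1m,
\]
which contradicts the printed bound. In fact, whenever errors exist,
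\begin{equation}\label{eq:sharp}
\rho\le\Cadv(\fhat,2\pi/h)\le\rho+4\pi/m.
\end{equation}
For the lower bound, use the uniform variable $y=2u/\pi\in[0,1]$, which the adversary can move by $4\pi/m$. All errors lie in $[0,\rho]$, by the proof of Theorem~\ref{thm:main}(b). If $\rho<3/m$, every $y\le\rho$ can reach any one of them. Otherwise, consider the points $(4k-1)/m\le\rho$ with $k\ge1$. They are errors, because there $\sin mu=-1$ and $t\sin u\le1$, and every $y\le\rho$ is within $4/m$ of one of them. This proves~\eqref{eq:sharp}.

For $1\ll t\ll m$, the risk is therefore asymptotic to $2/(\pi t)$, twice the printed bound.

\subsection{The phase transition}

The interval $0.2172\,m\le t<\mu$ is nonempty for every $m$. On it, $\fhat$ takes negative values and the risk at radius $1/n$ is $1$, whereas the printed value is $0$. For example, $m=3$ and $t=0.9$ give $\fhat=(1.9+2\cos2u)/3.9$, which is negative at $u=\pi/2$.

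\subsection{Reversed weights}

The ordering of the weights is needed in Theorem~\ref{thm:main}(a) and Corollary~\ref{cor:bilevel}. For $q>p$, Theorem~\ref{thm:rfs} gives $\Crisk(\fhat)\to3/4$. This corrects the Fourier-feature entry $1/2$ in the last row of~\cite[Table 1]{NMS}.

\appendix

\section{The learned function: Proof of Lemma~\ref{lem:form}}\label{app:form}

The cosine addition formula gives
\begin{equation}\label{eq:kernel}
\langle\phi(x),\Sigma\phi(x')\rangle=\frac{\lambda_L}2\Bigl(t+\sum_{|k|\le nN}e^{ik\pi(x-x')}\Bigr).
\end{equation}
Let $v=\frac1n\sum_\ell\phi(x_\ell)$. Averaging~\eqref{eq:kernel} over $x'=x_1,\dots,x_n$ removes every frequency not divisible by $n$, so
\[
\langle\phi(x),\Sigma v\rangle=\frac{\lambda_L}2\Bigl(t+\sum_{|j|\le N}e^{ijn\pi(x+1)}\Bigr)=\frac{\lambda_L}2\bigl(t+D(u(x))\bigr).
\]
Hence $\alpha=c\,\Sigma v$ interpolates, where $c=2/(\lambda_L(t+m))$. Any other interpolator is $\alpha+\delta$ with $\langle\delta,v\rangle=0$. This says that $\Sigma^{-1/2}\delta\perp\Sigma^{-1/2}\alpha$, so $\ahat=\alpha$ by Pythagoras. Finally, $\|\Sigma^{-1/2}\ahat\|_2^2=c\langle\ahat,v\rangle=c$. \qed

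\section{Risk calculations}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

By Lemma~\ref{lem:form}, a point is an error exactly when $u>0$ and
\begin{equation}\label{eq:error}
t\sin u\le-\sin mu.
\end{equation}
Recall that $t\ge0$, and that $\sin u\ge2u/\pi$ on $[0,\pi/2]$ by concavity.

\medskip\noindent\textbf{(a)}
An error has $\sin mu\le0$, so $mu=2\pi k-s$ for an integer $k\ge1$ and a phase $s\in[0,\pi]$. Such numbers fill at most half of any interval starting at $0$, which gives $\Crisk(\fhat)\le1/2$. For $t>0$, \eqref{eq:error} also gives
\[
\sin s\ \ge\ \frac{2tu}{\pi}\ \ge\ \frac{2t(2k-1)}m .
\]
So each phase $s$ admits at most $\frac{m\sin s}{4t}+\frac12$ values of $k$. Since $mu$ is uniform on $[0,\pi m/2]$,
\[
\Crisk(\fhat)\le\frac2{\pi m}\int_0^\pi\Bigl(\frac{m\sin s}{4t}+\frac12\Bigr)\,ds=\frac1{\pi t}+\frac1m .
\]

\medskip\noindent\textbf{(b)}
An error has $t\sin u\le1$, that is, $2u/\pi\le\rho$. A perturbation of size $\epsilon$ changes $2u/\pi$ by at most $n\epsilon$, and $2u/\pi$ is uniform on $[0,1]$. Hence $\Cadv(\fhat,\epsilon)\le\rho+n\epsilon$. The special case follows from $\rho\le1/t$ and $h=nm/2$.

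\medskip\noindent\textbf{(c)}
The interval $[x-\epsilon,x+\epsilon]$ contains a full period of $\fhat$. So the risk is $1$ if $\min\fhat=(t-\mu)/(t+m)\le0$, and it is $0$ otherwise.

The minimum of $\sin z/z$ is attained at some $z_*\in(\pi,3\pi/2]$, since beyond $3\pi/2$ the ratio exceeds its value $-2/(3\pi)$ at that point. As $m\ge3$, we have $z_*/m\le\pi/2$, and
\[
\mu\ge\frac{-\sin z_*}{\sin(z_*/m)}>\frac{-\sin z_*}{z_*/m}=\kappa m .
\]
In the other direction, $1/u\le1/\sin u=\cot u+\tan(u/2)\le1/u+1$ on $(0,\pi/2]$. Thus
\[
-D(u)\le-\frac{\sin mu}{u}+1\le\kappa m+1. \tag*{\qed}
\]

\subsection{Proof of Corollary~\ref{cor:bilevel}}\label{app:cor}

In the bilevel ensemble,
\begin{equation}\label{eq:t}
t+1=\frac{B-1}{n^q-1}=\frac{n(m-1)}{n^q-1}.
\end{equation}
Since $B\ge n^p\ge n^q$, this gives $t+1\ge B/n^q\ge n^{p-q}\ge1$. Also $D\ge1-2N=2-m$, so all risks vanish when $t>m-2$. By~\eqref{eq:t}, this covers every $q\le1$.

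If instead $t\le m-2$, then $t/m\le1$, and parts (a) and (b) of Theorem~\ref{thm:main} give
\[
(t+1)\,\Crisk(\fhat)\le\frac1\pi+1+\frac12<2,\qquad
(t+1)\,\Cadv(\fhat,2\pi/h)\le1+4\pi+1<15 .
\]
Finally, if $n^{q-1}\ge5.5$, then $(n^q-1)/n\ge5$. So $t<m/5<\mu$, and part (c) applies. \qed

\section{Random features}\label{app:rfs}

\subsection{Proof of Lemma~\ref{lem:rfs}}

We condition on the training features, as in~\cite{JSSHG}. Put $\psi(x)=\Sigma^{1/2}\phi(x)$ and $w=\Sigma^{-1/2}\ahat$, so that $\fhat(x)=\langle w,\psi(x)\rangle$. By Appendix~\ref{app:form}, $w$ lies in $V=\operatorname{span}\{\psi(x_1),\dots,\psi(x_n)\}$. The RFS feature vector is $Z\psi(x)$, where $Z$ is a $d\times B$ standard Gaussian matrix. Thus $\beta$ interpolates exactly when $Z^\top\beta-w\perp V$.

Choose an orthonormal basis $e_1=w/\|w\|,e_2,\dots,e_r$ of $V$, where $r\le n$. The constraints become $\langle\beta,Ze_1\rangle=\|w\|$ and $\langle\beta,Ze_j\rangle=0$ for $j\ge2$. Let $\zeta$ be the component of $Ze_1$ orthogonal to $Ze_2,\dots,Ze_r$. Then $\|\zeta\|^2\sim\chi^2_{d-r+1}$, and the shortest solution is $\bhat=\|w\|\zeta/\|\zeta\|^2$. Since $\E[1/\chi_k^2]=1/(k-2)$ for $k>2$,
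\[
\E\|\bhat\|^2\le\frac{\|w\|^2}{d-n-1}.
\]

Let $\psi^\perp$ be the component of $\psi(x)$ orthogonal to $V$. Then $\ghat(x)-\fhat(x)=\langle\bhat,Z\psi^\perp\rangle$. The Gaussian vector $Z\psi^\perp$ is independent of $Ze_1,\dots,Ze_r$, and hence of $\bhat$. Therefore
\[
\E\bigl(\ghat(x)-\fhat(x)\bigr)^2=\|\psi^\perp\|^2\,\E\|\bhat\|^2\le\frac{\|\psi(x)\|^2\|w\|^2}{d-n-1}.
\]
By~\eqref{eq:kernel} and Lemma~\ref{lem:form}, the numerator is $(t+1+2nN)/(t+1+2N)\le n$. \qed

\subsection{Proof of Theorem~\ref{thm:rfs}}

In both parts $T>1$, so $\sigma^2:=n/(d-n-1)=O(n^{1-T})$. From~\eqref{eq:t}, we have $m\sim n^{p-1}$, $t+1\sim n^{p-q}$ and $t/m\to0$.

\medskip\noindent\textbf{Adversarial risk:}
The bounds on $\mu$, which do not involve $t$, give $\min\fhat=(t-\mu)/(t+m)\to-\kappa<-1/5$. For large $n$, each $x$ therefore lies within $1/n$ of a point $x'$ with $\fhat(x')\le-1/5$: take the nearest periodic translate of a fixed minimizer. Thus $\Cadv(\fhat,1/n)=1$. Since $x'$ does not depend on the random features, Lemma~\ref{lem:rfs} and Markov's inequality give
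\[
\E\bigl[1-\Cadv(\ghat,1/n)\bigr]\le\Prob[\ghat(x')>0]\le25\sigma^2\to0 .
\]

\medskip\noindent\textbf{Classification risk:}
For any $\delta>0$, the two classifiers can disagree only where $|\fhat|\le\delta$ or $|\ghat-\fhat|\ge\delta$. Hence
\begin{equation}\label{eq:margin}
\E\bigl|\Crisk(\ghat)-\Crisk(\fhat)\bigr|\le\Prob_x\bigl[|\fhat(x)|\le\delta\bigr]+\sigma^2/\delta^2 .
\end{equation}

If $q<p$, take $\delta=t/(2(t+m))\asymp n^{1-q}$. The event $|\fhat|\le\delta$ forces $D(u)\le-t/2$, and so $\sin u\le2/t$. Its probability is at most $2/t\to0$. The second term of~\eqref{eq:margin} is $O(n^{2q-1-T})\to0$, and $\Crisk(\fhat)\to0$ by Corollary~\ref{cor:bilevel}.

If $q\ge p$, then $t\to\tau$, where $\tau=0$ for $q=p$ and $\tau=-1$ for $q>p$. By the Riemann--Lebesgue lemma, $(u,\ mu\bmod2\pi)$ converges in law to a pair $(U,S)$ of independent uniform variables on $[0,\pi/2]$ and $[0,2\pi]$. So $t+D(u)$ converges in law to $Y=\tau+\sin S/\sin U$, which has no atoms. It follows that $\Crisk(\fhat)\to\Prob[Y\le0]$. This is $1/2$ for $\tau=0$. It is $3/4$ for $\tau=-1$, because $\sin S$, conditioned to be positive, has the law of $\sin U$.

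Now fix $\eta>0$ and take $\delta=\eta/(t+m)$ in~\eqref{eq:margin}. The second term is $O(\eta^{-2}n^{2p-1-T})\to0$, and the first tends to $\Prob[|Y|\le\eta]$. Letting $\eta\to0$ completes the proof. \qed

\medskip
For $q\le p$ and the larger values of $T$ assumed in~\cite{NMS}, the terms $25\sigma^2$ and $\sigma^2/\delta^2$ are summable in $n$. By the Borel--Cantelli lemma, the limits then also hold almost surely.

\end{document}
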